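# Exposure Floors Against an Adaptive Adversary: Beck's Neighborhood Conjecture Fails by an Exponential Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline, the cost of meeting overlapping exposure floors depends only on the arm degree, the largest number of groups containing one arm. When an adaptive competitor removes arms between pulls, the corresponding question is Beck's Neighborhood Conjecture, the proposed Lovász Local Lemma for games. For groups of size $k$, its strong forms predict that the learner can reach every group whenever the arm degree is at most $2^k/\mathrm{poly}(k)$. The best previous construction for the competitor has degree $(1+o(1))2^k/(ek)$.

This paper disproves the prediction. For all large $k$, Maker wins the Maker–Breaker game on a $k$-uniform hypergraph of maximum degree at most $1.9997^k$. An exponential gap also holds for every block length and every floor fraction below the learner's share of the moves. The proofs are elementary.

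## 1 Introduction

A platform that promises exposure to overlapping groups of providers needs a guarantee that does not deteriorate as more groups sign up. Shihab, Mondal, and Sharma (2026) obtain one from Beck–Fiala rounding. The slack they need is the arm degree $t$, whatever the number of groups. They name adversarial adaptivity as a next target.

Consider adaptivity on the supply side. Arms are single-use items, such as impressions, and a competitor withdraws one after each pull. The learner wants at least one arm from every group. This is the Maker–Breaker game, with the competitor as Maker and the learner as Breaker.

For groups of size $k$, the learner succeeds if there are fewer than $2^{k-1}$ groups (Erdős and Selfridge 1973). This is also the union-bound threshold for two-coloring the arms with no monochromatic group. For coloring, the Local Lemma replaces the number of groups by the arm degree, at the cost of a factor $O(k)$.

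Beck (2008, Open Problem 9.1) asked whether the same replacement works in the game. His successively weaker conjectures say that Breaker wins if:

- **(a)** every group meets fewer than $2^{k-1}$ others;
- **(b)** $t\le 2^{k-C}/k$, for a large constant $C$;
- **(c)** $t\le 2^k/k^C$, for a large constant $C$;
- **(d)** $t\le\alpha^k$, for some constant $\alpha>1$.

Gebauer (2012) refuted (a) by a constant factor. That result and its later refinement are consistent with (b) and (c).

**Theorem 2 below refutes (b) and (c), and shows that the base 2 is itself wrong.** Maker wins at degree $1.9997^k$. Theorem 3 extends the exponential gap to all block lengths and to proportional floors.

The construction forces the learner to choose between two defenses. The arms form a grid, and the adversary sweeps it column by column.

- If the learner usually replies inside the row just attacked, many rows survive the sweep, and the adversary captures a combinatorial rectangle.
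- If the learner often replies elsewhere, the adversary builds a linear lead in one row.

Each outcome can be made a win using a family of groups with small degree.

The scope of the result is as follows. It concerns feasibility with single-use arms, so it does not affect guarantees for arms that can be pulled repeatedly. It holds even if the learner knows all rewards or ignores them. The constant $1.9997$ is not optimized, and form (d) is not addressed.

## 2 Related Work

The closest result is due to Gebauer, Szabó, and Tardos (2016). Let $D(k)$ be the least maximum degree of a $k$-uniform hypergraph on which Maker wins. Refining the binary trees of Gebauer (2012), they prove
$$D(k)\le(1+o(1))\frac{2^k}{ek}.$$
Their Maker uses a pairing strategy, and they show that such strategies cannot go below order $2^k/k$. Krivelevich (2014, Problem 8.3) highlights the problem of determining $D(k)$ and records the linear lower bound that comes from pairing. Knox (2012) gives a Maker's win of degree 3 for $k=4$.

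On the learner's side, the potential method of Erdős and Selfridge extends to biased games (Beck 1982) and to discrepancy games (Alon, Krivelevich, Spencer, and Szabó 2005). Those criteria count all groups. For fixed arm degree $t$, Chen, Chen, and Yang (2026) show that Breaker can secure a fraction $1/(t+1)-o(1)$ of every large group.

Much more is known without an adaptive opponent. The Beck–Fiala (1981) bound has been improved to $O(\sqrt t)$ by Guo, Fang, and Lu (2026). Altschuler and Tikhomirov (2026) attain that order online against an oblivious adversary, once $t$ slightly exceeds the logarithm of the horizon.

The proof uses three familiar devices. Playing on many boards and abandoning the damaged ones goes back to the box game of Chvátal and Erdős (1978). The weighting of the two outcomes of a stage resembles proportional betting (Kelly 1956). The row groups come from the standard random construction of covering designs. The new ingredient is the conflict between row groups and rectangle groups.

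## 3 Problem Setup and the Counting Benchmark

A *$k$-system* is a finite set of arms with a family $\mathcal G$ of $k$-element groups. Its *arm degree* $t$ is the largest number of groups containing one arm.

Play proceeds in blocks of length $q\ge1$. In each block the learner pulls $q$ free arms, or all of them if fewer remain. The adversary then withdraws one free arm. An arm is no longer free once it has been pulled or withdrawn. Both players see everything, and play ends when no free arm is left.

The *exposure* $N_g$ is the number of arms of $g$ that the learner has pulled. The learner's share of the moves is $p=q/(q+1)$.

**Definition 1 (Critical degree).** For $0\le\phi<p$, let $D_{q,\phi}(k)$ be the least arm degree of a $k$-system in which the adversary can force $N_g\le\phi k$ for some group $g$.

The adversary moves second here. Moving first cannot hurt it, so $D(k)\le D_{1,0}(k)$.

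Write $H(x)=-x\ln x-(1-x)\ln(1-x)$, with $0\ln0=0$, and
$$
\mathrm{kl}(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},
\qquad I=\mathrm{kl}(\phi,p)>0 .
$$
For $q=1$ and $\phi=0$ we have $e^{Ik}=2^k$. Notation is collected in Appendix A, and the proofs are in Appendix C.

**Proposition 1 (Classical benchmarks).**

1. If $|\mathcal G|<e^{Ik}$, the learner can guarantee $N_g>\phi k$ for every group.
2. If $q=1$ and $t\le e^{Ik}/(2ek)$, the arms can be split into two parts so that every group has more than $\phi k$ arms in each part.

Both statements are standard. A Local Lemma for games would combine the conclusion of the first with the hypothesis of the second. It would give $D_{q,\phi}(k)\ge e^{Ik}/\mathrm{poly}(k)$.

## 4 Floors Fail Exponentially Below the Benchmark

**Theorem 2 (The base is less than 2).** For all sufficiently large $k$ there is a $k$-uniform hypergraph on which Maker wins, even as second player, and in which every edge meets at most $1.9997^k$ edges. In particular,
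$$D(k)\le D_{1,0}(k)\le1.9997^k .$$

The gap persists when the learner has more pulls per block and when the floors are proportional to group size.

**Theorem 3 (All block lengths and all floors).** For every integer $q\ge1$ and every $0\le\phi<q/(q+1)$ there is $c>0$ such that, for all sufficiently large $k$,
$$D_{q,\phi}(k)\le e^{(I-c)k}.$$

The systems of Theorem 2 can be shared offline with room to spare.

**Corollary 4 (Linear exposure offline, none online).** For all sufficiently large $k$ there is a $k$-system with both of the following properties.

1. The arms can be split between two parties so that each receives more than $10^{-5}k$ arms of every group.
2. Under alternating play, the adversary leaves some group with no exposure, against every learner.

## 5 The Grid System and the Sweep Strategy

Fix $q$ and $\phi$. The construction has three further constants: integers $\mu\ge q+2$ and $r\ge2$, and a real number $\theta$ with
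$$0<\theta\le\min\{1/2,\ (q+1)(p-\phi)\}.$$
Implied constants may depend on these five numbers, and $k$ is sufficiently large in terms of them. Put
$$
J=\int_0^1\ln\frac{\mu-x}{\mu-(q+1)x}\,dx,
\qquad
\gamma=H(\theta)+\theta\ln q+J,
$$
$$
T=\lceil k/r\rceil,\qquad m=\mu T,\qquad
\lambda=\lfloor\theta T\rfloor,\qquad n=\lceil re^{\gamma T}\rceil .
$$

### 5.1 Arms and Groups

There are $n+q$ disjoint *rows*. Each row consists of $m$ *cells*, one in each of $m$ columns, and $k^2$ *reserve arms*.

Call a subset of a row *deficient* if it contains at most $pm-\lambda/(q+1)$ cells and at most $p(k^2+m)$ reserve arms. Such a set falls short of the learner's share of the cells by a linear amount. This shortfall yields an exponential saving in the number of groups needed to defeat it.

**Lemma 5 (A small family defeats every deficient set).** There is a family $\mathcal A$ of $k$-subsets of a row such that every deficient set meets some member of $\mathcal A$ in at most $\phi k$ arms, and
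$$
|\mathcal A|\le k^{O(1)}\exp\left(Ik-\frac{2\lambda^2}{(q+1)^2m}\right).
$$

The *grid system* has two kinds of groups.

- **Row groups.** Every row carries a copy of $\mathcal A$.
- **Rectangle groups.** For every set $R$ of $r$ rows and every set $B$ of $T$ columns, one fixed $k$-subset of the cells in $R\times B$ is a group. Such a subset exists because $rT\ge k$.

### 5.2 The Sweep Algorithm and Its Guarantees

The adversary maintains a set $B$ of swept columns and a set $S$ of rows in which it has withdrawn the cell of every swept column. A counter $h$ records how far the learner has fallen behind in all rows of $S$.

**Algorithm 1: Sweep**

1. Let $S$ be a set of $n$ rows untouched by the learner's first $q$ pulls. Set $B=\varnothing$ and $h=0$.
2. While $|B|<T$ and $h<\lambda$, play the following *stage*.
   - Choose a column outside $B$ with the most free cells in the rows of $S$. Let $f$ be the number of these cells, and add the column to $B$.
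   - Withdraw these cells, one per turn, until none is free. The stage includes the learner's pulls after each withdrawal.
   - Let $A$ be the set of rows whose cell the adversary obtained. For $v\in A$, let $s_v$ be the number of arms of row $v$ that the learner pulled during the stage.
   - If at least $\theta f/q$ rows of $A$ have $s_v\le q-1$, replace $S$ by those rows and increase $h$ by one. Otherwise replace $S$ by $\{v\in A:s_v\le q\}$.
3. If $h=\lambda$, choose a row of $S$. Withdraw its free cells until none remains, and then its free reserve arms.
4. Play any remaining turns arbitrarily.

The analysis rests on one count. A pull that takes a cell of the current column is spent outside the rows of $A$, so it does not reduce the adversary's lead in them.

**Lemma 6 (A rectangle or a lead).** Against every learner, the loop in Step 2 ends in one of two situations.

1. The adversary has withdrawn all cells of $R\times B$, for some $r$ rows $R$ and $T$ columns $B$.
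2. We have $h=\lambda$ and $S\ne\varnothing$. In each row of $S$, the adversary has withdrawn exactly $|B|$ cells and the learner has pulled at most $q|B|-\lambda$ arms.

**Lemma 7 (The lead can be kept).** In the second situation, the learner's final set of arms in the row chosen in Step 3 is deficient.

In the first situation a rectangle group has no exposure. In the second, a row group has exposure at most $\phi k$. Counting the groups through each arm gives the following bound.

**Proposition 8 (Degree of the grid system).** For all $\theta,\mu,r$ as above,
$$
\limsup_{k\to\infty}\frac{\ln D_{q,\phi}(k)}k
\le\max\left\{
I-\frac{2\theta^2}{(q+1)^2\mu r},\ \
\frac{\mu H(1/\mu)+(r-1)\gamma}{r}\right\}.
$$

The first term is always less than $I$. The second can be made arbitrarily small, because $\gamma$ can be made small and the cost of specifying the columns is shared by $r$ rows. Theorem 2 uses $\theta=1/7$, $\mu=4$ and $r=15$.

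## 6 Conclusion

When all groups are counted, the learner can match the threshold given by a random allocation, even against an adaptive adversary. When only the arm degree is bounded, it falls short of that threshold by an exponential factor. Hence no Local Lemma for Maker–Breaker games has the exponent of the probabilistic one, and forms (b) and (c) of Beck's conjecture are false. Pairing strategies for Maker are also exponentially weaker than general strategies, as measured by the degree they require.

The true growth rate of $D(k)$ is not determined here. The grid system has groups with large intersections, so it also says nothing about almost disjoint hypergraphs.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $k,\ t$ | group size; arm degree |
| $q,\ p$ | pulls per block; the learner's share $q/(q+1)$ |
| $\phi,\ I$ | floor fraction; the exponent $\mathrm{kl}(\phi,p)$ |
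| $n+q,\ m$ | numbers of rows and columns |
| $r,\ T$ | height and width of a rectangle |
| $\lambda$ | lead at which the sweep stops |
| $\gamma$ | bound on the average decrease of $\ln\lvert S\rvert$ per stage |

## Appendix B: Summary of Results

| Setting | Local Lemma scale | Degree at which the adversary can win |
|---|---|---|
| $q=1,\ \phi=0$, pairing strategies | $2^k/k$ | $\Theta(2^k/k)$ (Gebauer, Szabó, and Tardos) |
| $q=1,\ \phi=0$, all strategies | $2^k/k$ | at most $1.9997^k$ (Theorem 2) |
| any $q$, any $\phi<p$ | $e^{Ik}/k$ | at most $e^{(I-c)k}$ (Theorem 3) |

## Appendix C: Proofs

### C.1 Proof of Proposition 1

The first part is the Erdős–Selfridge potential argument, and the second is the Local Lemma.

*Proof.* (1) Let $\beta=1-\phi/p$, so that $1+q\beta=(1-\phi)/(1-p)$. Let $M_g$ be the number of withdrawn arms of $g$. With $0^0=1$, put
$$
W_g=(1+q\beta)^{M_g}(1-\beta)^{N_g},\qquad w(x)=\sum_{g\ni x}W_g .
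$$
The learner always pulls a free arm with the largest value of $w$.

Pulling $x$ lowers $\sum_gW_g$ by $\beta w(x)$ and raises no value of $w$. Withdrawing $y$ raises the sum by $q\beta w(y)$. At that moment $w(y)$ is at most the value that each of the $q$ preceding arms had when it was pulled. Hence the sum never exceeds its initial value $|\mathcal G|$.

A group that ends with $N_g\le\phi k$ has
$$
W_g\ge\left(\frac{1-\phi}{1-p}\right)^{(1-\phi)k}\left(\frac\phi p\right)^{\phi k}=e^{Ik}.
$$
So no such group exists.

(2) The symmetric Local Lemma (Erdős and Lovász 1975), in its usual form, concerns events of probability at most $P$, each mutually independent of all but $d$ of the others. It says that they can all be avoided if $eP(d+1)\le1$.

Color the arms independently and uniformly with two colors. By the Chernoff bound, a given group has at most $\phi k$ arms of some color with probability at most $2e^{-Ik}$. We may take $d+1\le kt$, so the lemma applies. ∎

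### C.2 Proof of Lemma 5

We bound the probability that one random group defeats a given deficient set, and then sample enough groups to defeat them all.

*Proof.* Write $\pi_s(j)=\binom sjp^j(1-p)^{s-j}$. Fix $x\in[0,1)$. For integers $0\le j\le s$ with $j=xs+O(1)$, Stirling's formula gives, as $s\to\infty$,
$$
\pi_s(j)\ge s^{-O(1)}e^{-s\,\mathrm{kl}(x,p)}. \tag{1}
$$

Enlarging a deficient set can only increase its intersections. It therefore suffices to treat sets $L$ with exactly
$$b=\lfloor pm-\lambda/(q+1)\rfloor$$
cells and exactly $\lfloor p(k^2+m)\rfloor$ reserve arms. The latter number is less than $k^2$ for large $k$, since $m=O(k)$. Put
$$
a=\left\lfloor\frac{\lambda}{(q+1)(p-\phi)}\right\rfloor,\qquad
j=\lfloor\phi a\rfloor,\qquad j'=\lfloor\phi(k-a)\rfloor .
$$
The condition on $\theta$ gives $a\le\lambda/\theta\le T$. Hence $a$, $m-a$ and $k-a$ are all positive and of order $k$.

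Form a random group from a uniform $a$-set of cells and an independent uniform $(k-a)$-set of reserve arms.

*Cells.* The probability that exactly $j$ of the chosen cells lie in $L$ is
$$
\frac{\binom bj\binom{m-b}{a-j}}{\binom ma}
=\frac{\binom aj\binom{m-a}{b-j}}{\binom mb}
=\frac{\pi_a(j)\,\pi_{m-a}(b-j)}{\pi_m(b)} .
$$
The choice of $a$ gives $b-j=p(m-a)+O(1)$. By (1), the numerator on the right is at least $k^{-O(1)}e^{-Ia}$. By Hoeffding's inequality,
$$\pi_m(b)\le\exp\left(-\frac{2\lambda^2}{(q+1)^2m}\right).$$

*Reserve arms.* Draw the $k-a$ reserve arms one at a time. Whatever the earlier draws were, the next lies in $L$ with probability $p+O(1/k)$. So exactly $j'$ of them lie in $L$ with probability at least
$$
(1-O(1/k))^{k}\,\pi_{k-a}(j')\ge k^{-O(1)}e^{-I(k-a)} .
$$

*Covering.* We have $j+j'\le\phi k$. Hence, uniformly in $L$, the random group meets $L$ in at most $\phi k$ arms with probability at least
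$$
P=k^{-O(1)}\exp\left(-Ik+\frac{2\lambda^2}{(q+1)^2m}\right).
$$
Sample $\lceil(m+k^2)/P\rceil$ groups independently. For a fixed $L$, all of them fail with probability at most $e^{-(m+k^2)}$. There are at most $2^{m+k^2}$ sets $L$. By the union bound, some sample works for every $L$, and we take it as $\mathcal A$. ∎

### C.3 Proof of Lemma 6

We show that every stage either keeps most of the available rows, or keeps a fixed fraction of them and increases the lead.

*Proof.* Step 1 is possible because $q$ pulls touch at most $q$ rows. We claim that after $i$ stages:

- **(I1)** In each row of $S$, the adversary has withdrawn exactly the $i$ cells in the columns of $B$.
- **(I2)** In each row of $S$, the learner has pulled at most $qi-h$ arms.
- **(I3)** The number of surviving rows satisfies
$$
|S|\ge n\left(\frac\theta q\right)^h(1-\theta)^{i-h}\prod_{u=0}^{i-1}\frac{m-(q+1)u}{m-u}.
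$$

All three hold for $i=0$. Assume they hold after $i<T$ stages, and consider the next stage.

*Choosing the column.* By (I1) and (I2), at most $qi|S|$ cells in the rows of $S$ and the $m-i$ unswept columns are not free. Averaging over these columns gives
$$
f\ge|S|\left(1-\frac{qi}{m-i}\right)=|S|\,\frac{m-(q+1)i}{m-i}>0. \tag{2}
$$
The last inequality uses $m\ge(q+2)T$.

*Counting the learner's pulls.* The adversary makes $|A|$ withdrawals in the stage, so the learner makes at most $q|A|$ pulls. Exactly $f-|A|$ of these take one of the $f$ contested cells, and those cells lie in rows outside $A$. Therefore
$$\sum_{v\in A}s_v\le q|A|-(f-|A|),$$
which rearranges to
$$
\sum_{v\in A}(q+1-s_v)\ge f. \tag{3}
$$

Let $A_1=\{v\in A:s_v\le q-1\}$ and $A_0=\{v\in A:s_v\le q\}$, so that $A_1\subseteq A_0$. A term of (3) is at most $q+1$ on $A_1$, equals $1$ on $A_0\setminus A_1$, and is at most $0$ elsewhere. Hence
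$$
q|A_1|+|A_0|\ge f. \tag{4}
$$

*Updating the invariants.* There are two cases.

- If $|A_1|\ge\theta f/q$, the algorithm keeps $A_1$ and increases $h$. Each kept row received at most $q-1$ new pulls, so (I2) is preserved.
- Otherwise (4) gives $|A_0|>(1-\theta)f$. The algorithm keeps $A_0$ and leaves $h$ unchanged. Each kept row received at most $q$ new pulls, so (I2) is preserved.

In both cases (2) gives (I3). Statement (I1) holds because all kept rows lie in $A$. This proves the claim.

*Termination.* By (I3), the set $S$ is never empty. If the loop ends with $h=\lambda$, then (I1) and (I2) give the second situation.

Otherwise the loop ends with $i=T$ and $h<\lambda\le\theta T$. Since $\theta/q\le1-\theta$,
$$
\left(\frac\theta q\right)^h(1-\theta)^{T-h}
\ge\left(\frac\theta q\right)^{\theta T}(1-\theta)^{(1-\theta)T}
=e^{-(H(\theta)+\theta\ln q)T}.
$$
The integrand defining $J$ is increasing on $[0,1]$, so its left Riemann sum is at most $J$. Thus
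$$
\prod_{u=0}^{T-1}\frac{m-(q+1)u}{m-u}\ge e^{-JT}.
$$
Now (I3) gives $|S|\ge ne^{-\gamma T}\ge r$. By (I1), any $r$ rows of $S$ give the first situation. ∎

### C.4 Proof of Lemma 7

The adversary takes its share of the remaining cells, and then its share of the reserve.

*Proof.* Suppose a set has $F$ free arms and the adversary is to move. By playing in that set for as long as possible, the adversary obtains at least $F/(q+1)$ of them.

Let $i=|B|$. The chosen row has at least $m-i-(qi-\lambda)$ free cells. So the adversary ends with at least
$$
i+\frac{m-(q+1)i+\lambda}{q+1}=\frac{m+\lambda}{q+1}
$$
cells of this row. The learner ends with at most $pm-\lambda/(q+1)$ of them.

Taking these cells uses at most $m-i$ turns. When the adversary moves on to the reserve, the learner therefore holds at most $qi+q(m-i)=qm$ reserve arms of the row. The adversary obtains at least $(k^2-qm)/(q+1)$ reserve arms, which leaves the learner at most $p(k^2+m)$. ∎

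### C.5 Proof of Proposition 8

We combine the three lemmas and count the groups through one arm.

*Proof.* By Lemmas 5, 6 and 7, Sweep forces $N_g\le\phi k$ for some group of the grid system. Hence $D_{q,\phi}(k)$ is at most the arm degree of that system.

An arm lies in at most $|\mathcal A|$ row groups. Since $\lambda^2/m=\theta^2k/(\mu r)+O(1)$, Lemma 5 gives
$$
|\mathcal A|\le k^{O(1)}\exp\left(\Bigl(I-\frac{2\theta^2}{(q+1)^2\mu r}\Bigr)k\right).
$$

A reserve arm lies in no rectangle group. The number of rectangle groups containing a given cell is at most
$$
(n+q)^{r-1}\binom{\mu T}{T}
=O\!\left(e^{((r-1)\gamma+\mu H(1/\mu))T}\right).
$$
Adding the two bounds and using $T=k/r+O(1)$ proves the proposition. ∎

### C.6 Proof of Theorem 2

We evaluate Proposition 8 at explicit parameters.

*Proof.* Take $q=1$, $\phi=0$, $\theta=1/7$, $\mu=4$ and $r=15$. These satisfy the conditions of Section 5. The first term in Proposition 8 equals $\ln2-1/5880$, which exceeds $0.6929$.

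For the second term,
$$
J=\int_0^1\ln\frac{4-x}{4-2x}\,dx=\ln\frac{32}{27}<0.1700,
$$
$$
H(1/7)=\ln7-\tfrac67\ln6<0.4102,
\qquad
4H(1/4)=\ln\frac{256}{27}<2.2494 .
$$
So the second term is less than $(2.2494+14\cdot0.5802)/15<0.692$.

The arm degree of the grid system is therefore
$$t\le\bigl(2e^{-1/5880}+o(1)\bigr)^k,\qquad\text{and}\qquad 2e^{-1/5880}<1.99967 .$$
A group meets at most $kt$ groups, and $kt\le1.9997^k$ for large $k$. ∎

### C.7 Proof of Theorem 3

We choose the parameters so that both terms of Proposition 8 are less than $I$.

*Proof.* We have $H(\theta)+\theta\ln q\to0$ as $\theta\to0$. Also,
$$0\le J\le\ln\frac{\mu}{\mu-q-1}\to0\qquad\text{as }\mu\to\infty .$$
Choose admissible $\theta$ and $\mu$ with $\gamma<I/2$. Then choose $r\ge2$ with $\mu H(1/\mu)/r<I/2$.

Both terms in Proposition 8 are now strictly less than $I$. Any positive $c$ smaller than the gap between $I$ and their maximum has the required property. ∎

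### C.8 Proof of Corollary 4

We apply the offline benchmark to the system of Theorem 2.

*Proof.* Theorem 2 gives the second property, together with
$$t\le1.9997^k\le2^ke^{-0.00015k}.$$
For $q=1$ and $\phi=10^{-5}$ we have $I=\ln2-H(10^{-5})>\ln2-0.00013$. Hence $t\le e^{Ik}/(2ek)$ for large $k$, and Proposition 1(2) gives the first property. ∎
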